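# Sensitivity analysis of degenerate monotone inclusions: vanishing strong monotonicity and nonunique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the right-differentiability at $t=0$ of the solution of $\xi(t)\in A(t,x)+B(t,x)$ in a Hilbert space. Both operators are maximal monotone and may be set-valued, and the modulus of strong monotonicity of their sum may tend to zero with $t$. We assume that the rescaled operators converge graphically to maximal monotone limits and satisfy a qualification condition, and that the data are regular to an order matched with the degeneracy. The solution is then differentiable if and only if the limit inclusion is solvable. That inclusion may have many solutions and many multipliers; a variational inequality on its Kuhn–Tucker set singles out the derivative. In the nondegenerate case regularity is automatic, and we recover the theorem of Adly and Rockafellar. For Lipschitz $A$ and data with second-order expansions, the modulus may decay like $t$, and this rate is sharp. We also prove that regularity is preserved by qualified sums, and we apply the results to composite inclusions and penalty paths.

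**AMS Subject Classifications:** 49J53; 49J52; 47H05; 49K40; 90C31.

**Key words and phrases:** sensitivity analysis; maximal monotone operators; proto-differentiability; graph convergence; parabolic regularity; nonunique multipliers; Tikhonov regularization.

## 1 Introduction

Variational inequalities, optimality systems and many nonlinear boundary value problems amount to finding a zero of a sum of monotone operators. When the data move, one expects the velocity of the solution to solve a linearized problem. Two common situations disturb this picture. In regularization methods, strong monotonicity disappears together with the parameter, so the linearized problem may have many solutions or none. When both operators are set-valued, the solution may have many multipliers, each with its own linearization. We treat both situations for the inclusion

$$\xi(t)\in A(t,x(t))+B(t,x(t)),\tag{1.1}$$

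where $A(t,\cdot)$ and $B(t,\cdot)$ are maximal monotone on a real Hilbert space $\mathcal H\ne\{0\}$ and $t\in[0,\delta)$.

Adly and Rockafellar [2, Theorem 3.1] proved that $x$ is right-differentiable at $0$ when $\xi$ is, under two assumptions:

- $A$ is single-valued, uniformly Lipschitz, uniformly strongly monotone and semi-differentiable;
- $B$ is proto-differentiable with a maximal monotone proto-derivative.

Wachsmuth [22] localized this theorem and showed that the assumption on $B$ is equivalent to directional differentiability of its resolvent. He also noted that strong monotonicity can be replaced by a Lipschitz stability estimate together with solvability of the linearized problem. Graph limits need not be maximal in infinite dimensions [1]. Related results, all concerning Lipschitz solution maps, are given by Christof and Wachsmuth [11], by Bolte, Pauwels and Silveti-Falls [5], and, in finite dimensions, by Smulansky, Hoheisel and Nghia [20].

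Nonunique multipliers are well understood for minimization problems and variational inequalities, chiefly in finite dimensions. The tools are amenability [14], second-order regularity and cone reducibility [6, 7, 19], and parabolic regularity [15, 16, 18]. They use function values or a description of the constraints, which a general monotone operator does not provide. For Tikhonov regularization of smooth monotone equations, source conditions give an error of order $t$ [8, 21]. The selection of a solution by a rescaled limit problem was developed for minimization by Attouch [4].

Our main result, Theorem 3.1, involves a scale $\sigma(t)$ for the values of the operators and an order of accuracy $\rho(t)$. The modulus of strong monotonicity must be at least $c\rho(t)\sigma(t)/t$. The rescaled operators must have maximal monotone graph limits, satisfy a qualification condition, and be *$\rho$-regular* on the Kuhn–Tucker set of the limit inclusion. With a matching expansion of $\xi$, the theorem says that $x'(0)$ exists exactly when this set is nonempty, and it identifies $x'(0)$. The principal cases are these.

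| $(\sigma,\rho)$ | Modulus | Situation covered |
|---|---|---|
| $(t,1)$ | $c$ | Regularity is automatic; contains [2, Theorem 3.1] |
| $(t,t)$ | $ct$ | Second-order data; no uniform Lipschitz estimate; the linearized inclusion may be ill-posed |
| $(1,t)$ | $c$ | Two regular set-valued operators; nonunique multipliers |

To our knowledge, the last two cases are new for general maximal monotone operators, and so is the sum rule for regularity on which they rest. They require more of the data than [2] does. Example 3.2 shows that some such requirement is unavoidable: the proto-derivatives at all the multipliers determine neither the existence nor the value of $x'(0)$. Example 3.1 shows that the bound on the modulus is sharp.

Section 2 collects facts on graph convergence and introduces regularity. Section 3 contains the main theorem and the examples. Section 4 deals with primal-dual composite inclusions, and Section 5 with limitations and open questions.

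## 2 Background on graph convergence and regular families of operators

We write $J_M=(\mathrm{Id}+M)^{-1}$, and $N_C$ for the normal cone to a convex set $C$. The notation $M_t\to M_0$ means that $M_t$ (for small $t>0$) **and $M_0$ are maximal monotone**, and that $\operatorname{gph}M_t$ converges to $\operatorname{gph}M_0$ in the Painlevé–Kuratowski sense as $t\downarrow0$. All sequences $(t_n)$ are positive and tend to $0$. The proto-derivative $D_pM(x_0|a_0)$ of a parametrized operator is the graph limit of $w\mapsto (M(t,x_0+tw)-a_0)/t$.

We use the following classical facts [3, 9].

**(F1)** A monotone $M$ is maximal if and only if $\mathrm{Id}+M$ is onto. In that case $J_{\lambda M}$ is nonexpansive and depends continuously on $\lambda>0$ at each point. Moreover, $\inf_{(v,p)\in\operatorname{gph}M}\langle a-p,w-v\rangle\le0$, with equality exactly when $a\in M(w)$. If $M$ is also strongly monotone, it is onto.

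**(F2)** For maximal monotone $M_t$ and $M_0$, the convergence $M_t\to M_0$ is equivalent to $\operatorname{gph}M_0\subset\liminf\operatorname{gph}M_t$, and also to the pointwise convergence $J_{M_t}\to J_{M_0}$.

**(F3)** The Yosida approximation $M^\lambda$ is defined by $b=M^\lambda y\Leftrightarrow b\in M(y-\lambda b)$. For $y\in\operatorname{Dom}M$, $M^\lambda y$ tends to the least-norm element of $M(y)$ as $\lambda\downarrow0$. Let $A,B$ be maximal monotone and $y\in w_\lambda+A(w_\lambda)+B^\lambda w_\lambda$. If $B^\lambda w_\lambda$ stays bounded as $\lambda\downarrow0$, then $y\in\operatorname{Rge}(\mathrm{Id}+A+B)$ (Brezis–Crandall–Pazy).

**(F4)** Let $M$ be maximal monotone and $\gamma,\theta>0$. If $\langle a-p,w-v\rangle\ge-\gamma$ for all $(v,p)\in\operatorname{gph}M$, then some $(v,p)\in\operatorname{gph}M$ satisfies $\|v-w\|\le\theta$ and $\|p-a\|\le\gamma/\theta$ (Torralba; see [10]). It suffices to solve $p+\lambda v=a+\lambda w$ with $\lambda=\gamma/\theta^2$.

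The next lemma is a standard closedness argument.

**Lemma 2.1.** *(i) Let $M_t\to M_0$, let $(v_n,p_n)\in\operatorname{gph}M_{t_n}$ converge weakly to $(v,p)$, and put $\ell=\liminf\langle p_n,v_n\rangle$. Then*

$$\langle p-a,v-w\rangle\ge\langle p,v\rangle-\ell\quad\text{for all }(w,a)\in\operatorname{gph}M_0.\tag{2.1}$$

*Hence $\ell\ge\langle p,v\rangle$, and equality implies $p\in M_0(v)$.*

*(ii) Let $A_t\to A_0$ and $B_t\to B_0$. Let $p_n\in A_{t_n}(v_n)$, $q_n\in B_{t_n}(v_n)$ and $(v_n,p_n,q_n)\rightharpoonup(v,p,q)$. If $\limsup\langle p_n+q_n,v_n\rangle\le\langle p+q,v\rangle$, then $p\in A_0(v)$, $q\in B_0(v)$ and $\langle p_n+q_n,v_n\rangle\to\langle p+q,v\rangle$.*

**Proof.** Approximate $(w,a)$ strongly by points of $\operatorname{gph}M_{t_n}$ and take the lower limit in the monotonicity inequality. This gives (2.1), and (F1) gives the rest of (i). Applying (i) to both families proves (ii). ■

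**Definition 2.1 (Qualification condition).** The families $(A_t)$ and $(B_t)$ satisfy **(Q)** if there are $r,R>0$ with the following property. For all small $t>0$ and every unit vector $e$, there are $(w_1,a_1)\in\operatorname{gph}A_t$ and $(w_2,b_2)\in\operatorname{gph}B_t$, all four vectors having norm at most $R$, such that $\langle e,w_1-w_2\rangle\ge r$.

**Lemma 2.2.** *Let $A_t\to A_0$ and $B_t\to B_0$. Each of the following implies (Q).*

*(i) The $A_t$ are single-valued on $\mathcal H$, with a common Lipschitz constant.*

*(ii) $\dim\mathcal H<\infty$ and $0\in\operatorname{int}(\operatorname{Dom}A_0-\operatorname{Dom}B_0)$.*

*(iii) $A_t(w)=A(x_0+tw)$ and $B_t(w)=B(x_0+tw)$, where $A,B$ are maximal monotone, $x_0\in\operatorname{Dom}A\cap\operatorname{Dom}B$ and $0\in\operatorname{int}(\operatorname{Dom}A-\operatorname{Dom}B)$.*

**Proof.** (i) The vectors $A_t(0)$ stay bounded because $\operatorname{gph}A_0\neq\emptyset$. Take $(w_2,b_2)$ on a convergent curve in $\operatorname{gph}B_t$, and $w_1=w_2+e$.

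(ii) For an orthonormal basis $(e_i)$ and a small $s>0$, write each $\pm se_i$ as an element of $\operatorname{Dom}A_0-\operatorname{Dom}B_0$. Then approximate the finitely many graph points involved.

(iii) Let $D_m$ be the closed convex hull of the differences $x_1-x_2$, where $(x_1,a_1)\in\operatorname{gph}A$, $(x_2,b_2)\in\operatorname{gph}B$ and all four vectors have norm at most $m$. By Baire's theorem, some $D_m\cap(-D_m)$ contains a ball of radius $4r>0$ about $0$. So for every unit $e$ there is such a pair with $\langle e,x_1-x_2\rangle\ge3r$.

Fix $a_0\in A(x_0)$, and put $u=x_1-x_0$ and $\hat a=(1-t)a_0+ta_1$ for $t\le1$. For $(v,p)\in\operatorname{gph}A_t$ we have $\langle p-a_0,v\rangle\ge0$ and $\langle p-a_1,tv-u\rangle\ge0$. Adding $1-t$ times the first inequality to the second gives

$$\langle p-\hat a,v-u\rangle\ge-(1-t)\langle a_1-a_0,u\rangle .$$

By (F4), $\operatorname{gph}A_t$ contains a point, bounded independently of $t$ and $e$, whose first component is within $r$ of $x_1-x_0$. The same argument applies to $B$ and $x_2$. ■

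Results of the following kind are known; see [17]. We give a proof because we need the estimate.

**Lemma 2.3.** *Let $A_t\to A_0$ and $B_t\to B_0$ satisfy (Q). After a change of constants, (Q) also holds at $t=0$. Moreover, $A_t+B_t\to A_0+B_0$, and for small $t\ge0$,*

$$r\|b\|\le(\|a+b\|+2R)(\|w\|+R)+3R^2\quad\text{whenever }a\in A_t(w),\ b\in B_t(w).\tag{2.2}$$

**Proof.** Fix $e$, and take weak limits $(w_1,a_1)$ and $(w_2,b_2)$ of the points in (Q) along some $(t_n)$. By (2.1), they satisfy the hypothesis of (F4) for $A_0$ and $B_0$ respectively, with $\gamma=2R^2$. Taking $\theta=r/4$ gives (Q) at $t=0$.

Now let $t\ge0$ be small, $\lambda\in[0,1]$, $a\in A_t(w)$ and $b\in B_t(w-\lambda b)$. Use (Q) with a unit vector $e$ such that $b=-\|b\|e$. Monotonicity gives

$$0\le\langle a+b-a_1-b_2,w-w_1\rangle+\langle b-b_2,w_1-w_2\rangle-\lambda\langle b-b_2,b\rangle,$$

and therefore

$$r\|b\|\le\langle a+b-a_1-b_2,w-w_1\rangle+3R^2.$$

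This proves (2.2). If $w+a+b=y$, the right side is at most $(\|y\|+3R)\|w-w_1\|-\|w-w_1\|^2+3R^2$. So $w,a,b$ are bounded in terms of $\|y\|,r,R$. By (F3) and (F1), $A_t+B_t$ is maximal monotone, also for $t=0$.

Finally, let $w_n=J_{A_{t_n}+B_{t_n}}y$ and write $y=w_n+a_n+b_n$. Along a subsequence, $(w_n,a_n,b_n)\rightharpoonup(w,a,b)$, and

$$\limsup\langle a_n+b_n,w_n\rangle=\limsup\langle y-w_n,w_n\rangle\le\langle y-w,w\rangle .$$

Lemma 2.1(ii) gives $w=J_{A_0+B_0}y$ and $\|w_n\|\to\|w\|$. The resolvents thus converge strongly, and (F2) applies. ■

A *gauge* is a function $\rho:(0,\delta)\to(0,1]$ such that either $\rho\equiv1$ or $\rho(t)\to0$ as $t\downarrow0$. We write $\rho_n=\rho(t_n)$.

**Definition 2.2 (Correctors and regularity).** Let $M_t\to M_0$, $(w,a)\in\operatorname{gph}M_0$ and $\varepsilon\ge0$. A pair $(z,a')\in\mathcal H^2$ is an *$\varepsilon$-corrector* at $(w,a)$ if

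$$\liminf_n\Big[\frac{\langle p_n-a,v_n-w\rangle}{\rho_n}-\langle a',v_n-w\rangle-\langle z,p_n-a\rangle\Big]\ge-\varepsilon\tag{2.3}$$

for every $(t_n)$ and every bounded sequence $(v_n,p_n)\in\operatorname{gph}M_{t_n}$. The family is *$\rho$-regular* at $(w,a)$ if it has an $\varepsilon$-corrector there for every $\varepsilon>0$.

**Remark 2.1.** If $\rho\equiv1$, then $(0,0)$ is a $0$-corrector at every point of $\operatorname{gph}M_0$. If $\rho\to0$ and

$$\big(w+\rho(t)z+o(\rho(t)),\ a+\rho(t)a'+o(\rho(t))\big)\in\operatorname{gph}M_t,\tag{2.4}$$

then $(z,a')$ is a $0$-corrector. Both claims follow by expanding the monotonicity inequality. Condition (2.3) relaxes (2.4) in the manner of the $\varepsilon$-enlargements of [10].

**Definition 2.3.** A parametrized maximal monotone operator $M$ is *regular at $x_0$* if the operators $M_t(w)=M(t,x_0+tw)$ satisfy $M_t\to M_0$ for some $M_0$, and are $\rho$-regular with $\rho(t)=t$ at every point of $\operatorname{gph}M_0$.

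If $M$ does not depend on $t$ and $x_0\in\operatorname{Dom}M$, the convergence is automatic, with

$$M_0=(N_{M(x_0)})^{-1}.\tag{2.5}$$

Indeed, $J_{M_t^{-1}}y-y=(M-y)^t(x_0)$. By (F3), $J_{M_t^{-1}}y$ tends to the projection of $y$ onto $M(x_0)$.

**Proposition 2.1.** *The following operators are regular at $x_0$.*

*(i) Continuous monotone maps $F(t,\cdot):\mathcal H\to\mathcal H$ such that $t\mapsto F(t,x_0+tw)$ is right-differentiable at $0$ for each $w$.*

*(ii) A maximal monotone $M$ on $\mathbb R^d$ whose graph is a finite union of convex polyhedra, with $x_0\in\operatorname{Dom}M$.*

*(iii) $N_{C(t)}$, where the closed convex sets $C(t)$ agree, on a fixed neighborhood of $x_0$, with $\{x:\Phi(t,x)\in\Theta\}$. Here $\Theta$ is a closed convex cone in a Hilbert space, $\Phi$ is $C^2$ near $(0,x_0)$, $\Phi(0,x_0)=0$, and $\Phi_x(0,x_0)$ is onto.*

*(iv) $\partial f$, where $f$ is proper, lower semicontinuous and convex on $\mathbb R^d$ with $\partial f(x_0)\ne\emptyset$, provided that for each $a\in\partial f(x_0)$ it is parabolically regular at $x_0$ for $a$ and parabolically epi-differentiable in all critical directions, in the sense of [16].*

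**Proof.** In (i)–(iii) we verify (2.4) at every point of $\operatorname{gph}M_0$. By (F2), this also proves convergence.

(i) The limit is the constant map $F(0,x_0)$, and (2.4) holds with $z=0$.

(ii) Let $(w,a)\in\operatorname{gph}M_0$. There are $(w_n,a_n)\to(w,a)$ such that the points $(x_0+t_nw_n,a_n)$ lie in one of the polyhedra, say $P$. Then $(x_0,a)\in P$, and $(t_nw_n,a_n-a)$ belongs to the tangent cone of $P$ at that point. The projection of this polyhedral cone onto the first factor is closed, so the cone contains some $(w,a')$. Hence $(x_0+tw,a+ta')\in P$ for small $t$.

(iii) Put $D=\Phi_x(0,x_0)$ and $d=\Phi_t(0,x_0)$. Let $M_0(w)=D^*N_\Theta(d+Dw)$, which is the normal cone to $\{w:d+Dw\in\Theta\}$. Take $\lambda\in N_\Theta(d+Dw)$ and a bounded right inverse $D^+$ of $D$. The implicit function theorem solves

$$\Phi(t,x_0+tw+D^+y)=t(d+Dw)$$

by a $C^2$ curve $y(t)$ with $y(0)=y'(0)=0$. Put $x_t=x_0+tw+D^+y(t)$. Since $\Theta$ is a cone, $\lambda\in N_\Theta(\Phi(t,x_t))$. So the $C^1$ curve $\Phi_x(t,x_t)^*\lambda$ lies in $N_{C(t)}(x_t)$, which gives (2.4).

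(iv) Let $(w,a)\in\operatorname{gph}M_0$. By (2.5), $w$ is critical for $a$, that is, $\mathrm df(x_0)(w)=\langle a,w\rangle$. Put

$$\varphi_t(v)=\frac{f(x_0+tv)-f(x_0)-t\langle a,v\rangle}{t^2},\qquad \varphi(v)=\liminf_{t\downarrow0,\,v'\to v}\varphi_t(v').$$

By [16, Propositions 3.4 and 3.6] and parabolic epi-differentiability, $\operatorname{dom}\varphi$ is the critical cone, and each critical $v$ admits a $z$ with this property: for every $(t_n)$ there are $z_n\to z$ with $\varphi_{t_n}(v+t_nz_n)\to\varphi(v)$. Thus $\varphi$ is the epi-limit of the convex functions $\varphi_t\ge0$, and it is proper, lower semicontinuous and convex.

Take $z$ for $v=w$, and let $a'$ be an $\varepsilon$-subgradient of $\varphi$ at $w$. If $p_n\in M_{t_n}(v_n)$, then $(p_n-a)/t_n\in\partial\varphi_{t_n}(v_n)$, so

$$t_n^{-1}\langle p_n-a,v_n-w-t_nz_n\rangle\ge\varphi_{t_n}(v_n)-\varphi_{t_n}(w+t_nz_n).$$

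Along any subsequence with $v_n\to v$, the lower limit of the right side is at least $\varphi(v)-\varphi(w)\ge\langle a',v-w\rangle-\varepsilon$. This proves (2.3). ■

## 3 Sensitivity analysis of degenerate variational inclusions

Given $A_t\to A_0$, $B_t\to B_0$ and $\eta\in\mathcal H$, the *Kuhn–Tucker set* of the limit inclusion $\eta\in A_0(w)+B_0(w)$ is

$$K=\{(w,a):a\in A_0(w),\ \eta-a\in B_0(w)\}.$$

It is convex, being the zero set of the maximal monotone operator $(w,a)\mapsto(B_0(w)-\eta+a)\times(A_0^{-1}(a)-w)$; compare [12].

We first show that regularity passes to sums. The proof convexifies a monotonicity relation, as is done with the Fitzpatrick function [13].

**Proposition 3.1.** *Let $A_t\to A_0$ and $B_t\to B_0$ satisfy (Q), and let $\eta\in A_0(w)+B_0(w)$. Suppose that, whenever $(w,a)\in K$, the families $(A_t)$ and $(B_t)$ are $\rho$-regular at $(w,a)$ and $(w,\eta-a)$ respectively. Then $(A_t+B_t)$ is $\rho$-regular at $(w,\eta)$.*

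**Proof.** By Lemma 2.3 and Remark 2.1, we may suppose that $\rho\to0$. After translations, $w=\eta=0$.

Let $E$ be the set of $(v,p,q,s)\in\mathcal H^3\times\mathbb R$ for which there are $(t_n)$, $p_n\in A_{t_n}(v_n)$ and $q_n\in B_{t_n}(v_n)$ with

$$(v_n,p_n,q_n)\rightharpoonup(v,p,q),\qquad\limsup\rho_n^{-1}\langle p_n+q_n,v_n\rangle\le s.$$

Let $C$ be the closed convex hull of $E$. For these sequences $\limsup\langle p_n+q_n,v_n\rangle\le0$. Adding (2.1) for the two families therefore gives, on $E$,

$$\langle p,w_1\rangle+\langle q,w_2\rangle+\langle a_1,v-w_1\rangle+\langle b_2,v-w_2\rangle\le0\tag{3.1}$$

for all $(w_1,a_1)\in\operatorname{gph}A_0$ and $(w_2,b_2)\in\operatorname{gph}B_0$. Next, let $(0,a)\in K$, and let $(z_A,a')$ and $(z_B,b')$ be $\varepsilon$-correctors at $(0,a)$ and $(0,-a)$. Adding (2.3) for the two families gives, on $E$,

$$s\ge\langle a'+b',v\rangle+\langle z_A,p-a\rangle+\langle z_B,q+a\rangle-2\varepsilon.\tag{3.2}$$

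Both inequalities are affine in $(v,p,q,s)$, so they hold on $C$. Using (Q) at $t=0$ in (3.1), with $q=-\|q\|e$, we obtain

$$r\|q\|\le R\|p+q\|+2R(\|v\|+R)\quad\text{on }C.\tag{3.3}$$

Consider the convex function

$$h(v,m)=\inf\{s:(v,p,q,s)\in C,\ p+q=m\}.$$

It never takes the value $-\infty$, by (3.2) and (3.3). It is lower semicontinuous, by (3.3) and the weak closedness of $C$.

We claim that $h(0,0)\ge0$. Let $(0,p,-p,s)\in C$. Then (3.1) reads

$$\langle p-a_1,0-w_1\rangle+\langle-p-b_2,0-w_2\rangle\ge0.$$

By (F1), the infimum of each term over its graph is nonpositive. Both infima are therefore zero, and $(0,p)\in K$. We may now take $a=p$ in (3.2), which gives $s\ge-2\varepsilon$ for every $\varepsilon>0$. The claim follows.

Since $h$ is the supremum of its continuous affine minorants, for each $\varepsilon>0$ there are $c',z\in\mathcal H$ with

$$h(v,m)\ge\langle c',v\rangle+\langle z,m\rangle-\varepsilon\quad\text{for all }v,m.$$

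Suppose that a bounded sequence $(v_n,p_n+q_n)\in\operatorname{gph}(A_{t_n}+B_{t_n})$ violated (2.3) for $(z,c')$. By (2.2), $p_n$ and $q_n$ are bounded. A weakly convergent subsequence would then produce a point of $E$ with $s<\langle c',v\rangle+\langle z,p+q\rangle-\varepsilon$, which is impossible. So $(z,c')$ is an $\varepsilon$-corrector. ■

Suppose now that $\rho\to0$ and that the two families are $\rho$-regular at $(w,a)$ and $(w,\eta-a)$ respectively, for every $(w,a)\in K$. For each such point and each $\varepsilon>0$, choose $\varepsilon$-correctors $(z_A,a')$ and $(z_B,b')$ in any way, and set

$$g_\varepsilon(w,a)=a'+b',\qquad z_\varepsilon(w,a)=z_A-z_B.$$

Define the *selection operator* $G$ as follows: $g\in G(\bar w)$ if there is $\bar a$ such that $(\bar w,\bar a)\in K$ and

$$\langle g_\varepsilon(w,a)-g,\,w-\bar w\rangle+\langle z_\varepsilon(w,a),\,a-\bar a\rangle\ge-2\varepsilon\quad\text{for all }(w,a)\in K,\ \varepsilon>0.\tag{3.4}$$

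When $0$-correctors exist, one can use them for every $\varepsilon$. Then (3.4) is a variational inequality of Minty type, with right side $0$.

**Proposition 3.2.** *In this setting, assume (Q) and $K\ne\emptyset$. Then $G$ is maximal monotone, and*

$$G_t:=\frac{A_t+B_t-\eta}{\rho(t)}\to G.$$

*In particular, $G$ does not depend on the choice of correctors.*

**Proof.** *Step 1: $G$ is monotone.* Let $g_i\in G(w_i)$, with associated vectors $a_i$, for $i=1,2$. The midpoint of $(w_1,a_1)$ and $(w_2,a_2)$ lies in $K$. Write (3.4) at this midpoint for $i=1,2$ and add. The terms containing $g_\varepsilon$ and $z_\varepsilon$ cancel, leaving $\frac12\langle g_1-g_2,w_1-w_2\rangle\ge-4\varepsilon$ for every $\varepsilon>0$.

*Step 2: for each $y$, $J_{G_t}y$ is bounded as $t\downarrow0$.* Put $M_t=A_t+B_t$, and fix $w$ with $\eta\in M_0(w)$. By Proposition 3.1, $(M_t)$ has a $1$-corrector $(z,c')$ at $(w,\eta)$. Choose $\kappa>0$ with

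$$\kappa^2>(\|y-w\|+\|c'\|+\|z\|)\kappa+1.$$

For $1\le\lambda\le1/\rho(t)$, let $v_t(\lambda)$ solve $y-w\in\lambda(v-w)+G_t(v)$. It is continuous in $\lambda$, and $v_t(1)=J_{G_t}y$. At the other endpoint, Lemma 2.3 gives

$$v_t(1/\rho(t))=J_{M_t}\big(w+\eta+\rho(t)(y-w)\big)\to w.$$

Suppose that $\|J_{G_{t_n}}y-w\|>\kappa$ along some $(t_n)$. For large $n$ there is then $\lambda_n\in[1,1/\rho_n]$ such that $v_n=v_{t_n}(\lambda_n)$ satisfies $\|v_n-w\|=\kappa$. We have

$$m_n:=\eta+\rho_n\big(y-w-\lambda_n(v_n-w)\big)\in M_{t_n}(v_n),\qquad\|m_n-\eta\|\le\kappa+o(1).$$

Inequality (2.3) for $(v_n,m_n)$ gives $(\|y-w\|+\|c'\|+\|z\|)\kappa-\kappa^2\ge-1$, a contradiction.

*Step 3: convergence.* Let $v_n=J_{G_{t_n}}y$. Choose $p_n\in A_{t_n}(v_n)$ and $q_n\in B_{t_n}(v_n)$ with $p_n+q_n=\eta+\rho_n(y-v_n)$. By Step 2 and (2.2), these sequences are bounded. By Lemma 2.1(ii), along a subsequence $(v_n,p_n)\rightharpoonup(\bar w,\bar a)\in K$.

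Put $g=y-\bar w$. For $(w,a)\in K$,

$$\rho_n^{-1}\langle p_n+q_n-\eta,v_n-w\rangle=\langle g,\bar w-w\rangle-\|v_n-\bar w\|^2+o(1).$$

Adding the two corrector inequalities at $(w,a)$ and $(w,\eta-a)$ therefore gives

$$\langle g_\varepsilon(w,a)-g,w-\bar w\rangle+\langle z_\varepsilon(w,a),a-\bar a\rangle\ge\limsup\|v_n-\bar w\|^2-2\varepsilon.$$

First, this shows that $y-\bar w\in G(\bar w)$. Since $y$ is arbitrary, $G$ is maximal monotone and $\bar w=J_Gy$. Second, taking $(w,a)=(\bar w,\bar a)$ and letting $\varepsilon\downarrow0$ shows that $v_n\to\bar w$ strongly. The limit does not depend on the subsequence, so (F2) completes the proof. ■

We return to (1.1). Fix $x_0,a_0,b_0\in\mathcal H$, a function $\sigma:(0,\delta)\to(0,\infty)$ and a gauge $\rho$. Set

$$A_t(w)=\frac{A(t,x_0+tw)-a_0}{\sigma(t)},\qquad B_t(w)=\frac{B(t,x_0+tw)-b_0}{\sigma(t)},\qquad\eta_t=\frac{\xi(t)-a_0-b_0}{\sigma(t)}.$$

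In applications $x_0$ solves (1.1) at $t=0$, though it need not be the only solution.

**Theorem 3.1.** *Let $A,B:[0,\delta)\times\mathcal H\rightrightarrows\mathcal H$ be parametrized maximal monotone operators. Assume that:*

**(H1)** *$A_t\to A_0$ and $B_t\to B_0$, and (Q) holds;*

**(H2)** *$\eta_t=\eta+\rho(t)\eta'+o(\rho(t))$, where $\eta'=0$ if $\rho\equiv1$;*

**(H3)** *for every $(w,a)\in K$, the families $(A_t)$ and $(B_t)$ are $\rho$-regular at $(w,a)$ and $(w,\eta-a)$ respectively;*

**(H4)** *for some $c>0$ and all small $t>0$, $A(t,\cdot)+B(t,\cdot)$ is strongly monotone with modulus $c\rho(t)\sigma(t)/t$.*

*Then (1.1) has a unique solution $x(t)$ for all small $t>0$. With $x(0):=x_0$, the following are equivalent:*

*(a) $x$ is right-differentiable at $0$;*

*(b) $\liminf_{t\downarrow0}\|x(t)-x_0\|/t<\infty$;*

*(c) the limit inclusion $\eta\in A_0(w)+B_0(w)$ has a solution.*

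*If $\rho\equiv1$, then (H3) and (c) are automatic, and $x'(0)$ is the unique solution of the limit inclusion. If $\rho\to0$ and (c) holds, then $x'(0)$ is the unique $\bar w$ for which some $(\bar w,\bar a)\in K$ satisfies (3.4) with $g=\eta'$.*

**Proof.** With $x=x_0+tw$, inclusion (1.1) becomes $\eta_t\in A_t(w)+B_t(w)$. This sum is maximal monotone by Lemma 2.3, and strongly monotone with modulus $c\rho(t)$ by (H4). So there is a unique solution $w(t)=(x(t)-x_0)/t$.

Clearly (a) implies (b). Under (b), some sequence $w(t_n)$ is bounded. The corresponding elements of $A_{t_n}(w(t_n))$ and $B_{t_n}(w(t_n))$ have sum $\eta_{t_n}\to\eta$, and they are bounded by (2.2). Lemma 2.1(ii) gives a point of $K$, which proves (c).

Let $G_t=(A_t+B_t-\eta)/\rho(t)$. If $\rho\equiv1$, then $G_t\to G:=A_0+B_0-\eta$ by Lemma 2.3. If $\rho\to0$ and (c) holds, then $G_t\to G$ by Proposition 3.2. In both cases $G_t$, and hence $G$, is $c$-strongly monotone. So there is exactly one $\bar w$ with $\eta'\in G(\bar w)$. For $\rho\equiv1$, this proves (c).

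Choose $(w_t,g_t)\in\operatorname{gph}G_t$ tending to $(\bar w,\eta')$. Since $\eta_t':=(\eta_t-\eta)/\rho(t)$ belongs to $G_t(w(t))$,

$$c\|w(t)-w_t\|\le\|\eta'_t-g_t\|\to0.$$

Hence $x'(0)$ exists and equals $\bar w$. ■

**Remark 3.1 (The nondegenerate case).** Take $\sigma(t)=t$ and $\rho\equiv1$, with $a_0\in A(0,x_0)$, $b_0\in B(0,x_0)$ and $a_0+b_0=\xi(0)$. Then $A_0$ and $B_0$ are the proto-derivatives, $\eta=\xi'(0)$, and the theorem gives

$$\xi'(0)\in D_pA(x_0|a_0)(x'(0))+D_pB(x_0|b_0)(x'(0)).$$

Under the assumptions of [2, Theorem 3.1], $A_0$ is the semi-derivative of $A$. It is monotone and Lipschitz on $\mathcal H$, hence maximal, and (Q) holds by Lemma 2.2(i). So that theorem is a special case.

**Remark 3.2 (No strong monotonicity in finite dimensions).** Let $\dim\mathcal H<\infty$. Assume (H1)–(H3), $K\ne\emptyset$ and $G^{-1}(\eta')=\{\bar w\}$, but not (H4). Then (1.1) is solvable for small $t$, and every choice of solutions has derivative $\bar w$.

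Indeed, a maximal monotone operator in finite dimensions has nonempty bounded values only at interior points of its domain, so $\eta'\in\operatorname{int}\operatorname{Rge}G$. By Lemma 2.2(ii), the families $G_t^{-1}$ and $N_{\{\eta_t'\}}$ satisfy (Q). Their sum is maximal, so $G_t^{-1}(\eta'_t)\neq\emptyset$. Estimate (2.2) with $a+b=0$ bounds these sets uniformly, and their cluster points lie in $G^{-1}(\eta')$.

For $\sigma(t)=\rho(t)=t$, the hypotheses reduce to Taylor expansions along rays.

**Corollary 3.1 (Vanishing modulus).** *Let $A(t,\cdot):\mathcal H\to\mathcal H$ be monotone and uniformly Lipschitz, let $B(t,\cdot)$ be maximal monotone, and let their sum be $ct$-strongly monotone for some $c>0$. Let $x_0$ solve (1.1) at $t=0$, and put $b_0=\xi(0)-A(0,x_0)$. Suppose that, for all $w,h\in\mathcal H$,*

$$\begin{aligned}\xi(t)&=\xi(0)+t\xi_1+t^2\xi_2+o(t^2),\\ A(t,x_0+tw)&=A(0,x_0)+t\mathsf A_1(w)+t^2\mathsf A_2(w)+o(t^2),\\ J_{B(t,\cdot)}(x_0+b_0+th)&=x_0+t\mathsf J_1(h)+t^2\mathsf J_2(h)+o(t^2).\end{aligned}$$

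*Then $x$, with $x(0)=x_0$, is right-differentiable at $0$ if and only if*

$$W=\{w:\xi_1\in\mathsf A_1(w)+D_pB(x_0|b_0)(w)\}\ne\emptyset.$$

*In that case, with $h_w=w+\xi_1-\mathsf A_1(w)$, the derivative is the unique $\bar w\in W$ such that*

$$\langle\mathsf A_2(w)-\mathsf J_2(h_w)-\xi_2,\,w-\bar w\rangle\ge\langle\mathsf J_2(h_w),\,\mathsf A_1(w)-\mathsf A_1(\bar w)\rangle\quad\text{for all }w\in W.$$

**Proof.** Take $a_0=A(0,x_0)$. Then $A_t\to\mathsf A_1$, which is monotone and Lipschitz, and (2.4) holds with $(z_A,a')=(0,\mathsf A_2(w))$.

Next, $J_{B_t}h=\mathsf J_1(h)+t\mathsf J_2(h)+o(t)$. The set $\{(\mathsf J_1(h),h-\mathsf J_1(h)):h\in\mathcal H\}$ is the graph of a monotone operator $B_0$, which is maximal by (F1). By (F2), $B_t\to B_0$, so $B_0=D_pB(x_0|b_0)$. Here (2.4) holds with $(z_B,b')=(\mathsf J_2(h),-\mathsf J_2(h))$.

Finally, (Q) follows from Lemma 2.2(i), and $K=\{(w,\mathsf A_1(w)):w\in W\}$. Substituting in (3.4) gives the stated inequality. ■

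For example, consider the Tikhonov path $0\in F(x)+t(x-\hat x)+N_C(x)$. Let $F$ be monotone, Lipschitz and $C^2$, and let the projection onto $C$ have second-order expansions along rays. The corollary says that the path equals $x_0+t\bar w+o(t)$ for some $\bar w$ exactly when the source condition

$$\hat x-x_0\in\operatorname{Rge}\big(F'(x_0)+D_pN_C(x_0|-F(x_0))\big)$$

holds. No injectivity or closed range assumption is needed.

For $\sigma\equiv1$ and $\rho(t)=t$, we obtain a calculus that requires no uniqueness of multipliers.

**Corollary 3.2 (Two set-valued operators).** *Let $A,B$ be maximal monotone, independent of $t$, and regular at $x_0\in\operatorname{Dom}A\cap\operatorname{Dom}B$. Assume that $0\in\operatorname{int}(\operatorname{Dom}A-\operatorname{Dom}B)$. Then $A+B$ is regular at $x_0$. For every $\eta\in A(x_0)+B(x_0)$, the proto-derivative $D_p(A+B)(x_0|\eta)$ exists and is the maximal monotone operator $G$ of (3.4). In particular, $J_{A+B}$ is directionally differentiable at $x_0+\eta$.*

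**Proof.** Condition (Q) holds by Lemma 2.2(iii), and Proposition 3.1 gives regularity. By (2.5), $\eta\in A_0(0)+B_0(0)$, so $K\neq\emptyset$. The operators $G_t$ of Proposition 3.2 are the difference quotients of $A+B$. Their resolvents are the difference quotients of $J_{A+B}$, and these converge by (F2). ■

**Example 3.1 (The modulus in (H4) is sharp).** On $\ell^2$, let $De_k=4^{-k}e_k$ for $k\ge1$. Let $\rho\to0$, and let $\alpha(t)>0$ tend to $\alpha(0)=0$. Take

$$A(t,x)=Dx+\alpha(t)x,\qquad B=0,\qquad\xi(t)=t\rho(t)f,$$

with $\sigma(t)=t$ and $x_0=a_0=b_0=0$. Then (H1)–(H3) hold and $K=\{(0,0)\}$. We have $x(t)/t=\rho(t)(D+\alpha(t))^{-1}f$, and this operator has norm $\rho(t)/\alpha(t)$. Whenever (H4) fails, that is, whenever $\liminf\alpha/\rho=0$, the uniform boundedness principle provides an $f$ for which $x(t)/t$ is unbounded. Thus (c) no longer implies (a).

The implication from (b) to (a) also fails, even for polynomial data. Take $\rho(t)=t$, $\alpha(t)=t^2$ and $f=(2^{-k})_k$. The $k$-th coordinate of $x(t)/t$ is $\big(2^kt+(2^kt)^{-1}\big)^{-1}$. These vectors are bounded in $\ell^2$ and tend weakly to $0$. But at $t=2^{-k}$ the $k$-th coordinate equals $1/2$, so $x'(0)$ does not exist.

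**Example 3.2 (Proto-derivatives do not suffice).** In $\mathbb R^2$, let

$$A=\mathrm{Id}+N_{\{x_2\ge x_1^2\}},\qquad B(t,\cdot)=N_{\{x_2\ge\kappa(t)t^2\}},\qquad\xi(t)=(t,-1),$$

where $\kappa(t)\in[\frac14,\frac34]$. The solution is the projection of $\xi(t)$ onto the intersection of the two sets. Writing $x_1=tw$ and $m=\max(w^2,\kappa(t))$, one minimizes $\frac12(w-1)^2+m+\frac12t^2m^2$. The slope changes sign at $w=\sqrt{\kappa(t)}$, so

$$x(t)=\big(t\sqrt{\kappa(t)},\,t^2\kappa(t)\big).$$

Both operators are proto-differentiable at $0$ relative to each of their values, with maximal monotone proto-derivatives. These do not depend on $\kappa$, which only translates the difference quotients of $B$ by $O(t)$. With $\sigma\equiv1$ and $\rho(t)=t$, conditions (H1), (H2), (H4) and (c) hold. Nevertheless $x'(0)$ does not exist if $\kappa(t)$ has no limit, so (H3) cannot be omitted.

For constant $\kappa$, (H3) holds and $x'(0)=(\sqrt\kappa,0)$. The dependence on $\kappa$ enters (3.4) through the corrector $z_B=(0,\kappa)$.

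## 4 Application to composite inclusions without dual strong monotonicity

Let $\mathcal U,\mathcal V$ be Hilbert spaces, let $S,T$ be parametrized maximal monotone operators on them, and let $L(t)\in\mathcal L(\mathcal U,\mathcal V)$. Consider the primal-dual system

$$p(t)-L(t)^*v\in S(t,u),\qquad v\in T\big(t,q(t)+L(t)u\big).\tag{4.1}$$

In [2, Section 4], the operator in the role of $T$ is the inverse of a strongly monotone operator, hence single-valued and Lipschitz. Here $T$ may be, for instance, a normal cone.

Fix $u_0\in\mathcal U$, and put $L=L(0)$ and $y_0=q(0)+Lu_0$. Let $S_t(w)=S(t,u_0+tw)$ and $T_t(k)=T(t,y_0+tk)$.

**Theorem 4.1.** *Assume that:*

*(i) $S(t,\cdot)$ is $\alpha$-strongly monotone for some $\alpha>0$, $S$ is regular at $u_0$, and $T$ is regular at $y_0$;*

*(ii) $p(\cdot)$ and $L(\cdot)$ have right derivatives $p'$ and $L'$ at $0$, in norm, and $q(t)+L(t)u_0=y_0+td+t^2d'+o(t^2)$;*

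*(iii) there are $r,R>0$ such that, for all small $t$ and every unit $e\in\mathcal V$, some $(w,s)\in\operatorname{gph}S_t$ and $(k,v)\in\operatorname{gph}T_t$ of norm at most $R$ satisfy $\langle e,k-Lw-d\rangle\ge r$.*

*Then (4.1) has a unique primal solution $u(t)$ for small $t>0$. With $u(0)=u_0$, it is right-differentiable at $0$ if and only if*

$$\mathcal K=\{(w,v):p(0)-L^*v\in S_0(w),\ v\in T_0(Lw+d)\}\neq\emptyset.$$

*Otherwise $\|u(t)-u_0\|/t\to\infty$.*

*For $(w,v)\in\mathcal K$ and $\varepsilon>0$, choose $(\varepsilon/2)$-correctors $(z_S,s')$ at $(w,p(0)-L^*v)$ and $(z_T,v')$ at $(Lw+d,v)$. If $\mathcal K\ne\emptyset$, then $u'(0)$ is the unique $\bar w$ such that, for some $(\bar w,\bar v)\in\mathcal K$,*

$$\langle s'+L^*v'+L'^*v-p',\,w-\bar w\rangle+\langle z_T-Lz_S-L'w-d',\,v-\bar v\rangle\ge-2\varepsilon$$

*for all $(w,v)\in\mathcal K$ and $\varepsilon>0$.*

**Proof.** On $\mathcal H=\mathcal U\times\mathcal V$, let $A(t,(u,y))=S(t,u)\times T(t,y)$ and $\xi(t)=(p(t),0)$. Let $B(t,\cdot)$ be the normal cone to the affine subspace $\{y=q(t)+L(t)u\}$. Then (4.1) is equivalent to (1.1). We apply Theorem 3.1 with $x_0=(u_0,y_0)$, $a_0=b_0=0$, $\sigma\equiv1$ and $\rho(t)=t$.

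The sum is strongly monotone with modulus $\alpha/(1+\|L(t)\|^2)$. We have $A_t\to S_0\times T_0$, and the chosen correctors form an $\varepsilon$-corrector of the product. With $d_t=(q(t)+L(t)u_0-y_0)/t$, the graph of $B_t$ consists of the points

$$\big((w,L(t)w+d_t),\ (L(t)^*v,-v)\big).$$

So $B_t$ converges to the normal cone to $\{k=Lw+d\}$, and (2.4) holds with $z_B=(0,L'w+d')$ and $b'=(L'^*v,0)$.

To check (Q), let $e=(e_1,e_2)$ be a unit vector. Take the points in (iii) for a unit vector $\hat e$ with $e_2=\|e_2\|\hat e$. Choose a unit vector $h$ with $\langle e_1+L(t)^*e_2,h\rangle=\|e_1+L(t)^*e_2\|$. Put $w_1=(w,k)$, $w_2=(w-h,L(t)(w-h)+d_t)$ and $b_2=0$. For small $t$,

$$\langle e,w_1-w_2\rangle\ge\|e_1+L(t)^*e_2\|+\tfrac r2\|e_2\|,$$

which is bounded below by a positive constant.

Finally, $K$ consists of the points $\big((w,Lw+d),(p(0)-L^*v,v)\big)$ with $(w,v)\in\mathcal K$. Substituting in (3.4) gives the stated inequality. ■

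For penalty paths, the qualification condition holds automatically.

**Corollary 4.1.** *Let $S,T,L,p$ be independent of $t$. Let $S$ be strongly monotone and regular at $u_0\in\operatorname{Dom}S$, and let $T$ be regular at $Lu_0\in\operatorname{Dom}T$. Let $u(t)$ solve $p\in S(u)+L^*T^t(Lu)$, where $T^t$ is the Yosida approximation. Then $(u(t)-u_0)/t$ converges as $t\downarrow0$ if and only if there are $w,v$ with*

$$w\in N_{S(u_0)}(p-L^*v),\qquad Lw-v\in N_{T(Lu_0)}(v).\tag{4.2}$$

*Otherwise its norm tends to infinity.*

System (4.2) is the Kuhn–Tucker system for minimizing $\frac12\|v\|^2$ over the multipliers $v$ of the unpenalized problem at $u_0$.

**Proof.** Put $T_t(k)=T(Lu_0+tk)$ and $\widetilde T_t(k)=T^t(Lu_0+tk)$. Then $v=\widetilde T_t(k)$ if and only if $v\in T_t(k-v)$. So $\widetilde T_t=\mathrm{Id}-J_{T_t}$ is nonexpansive and converges to $\mathrm{Id}-J_{T_0}$. Condition (iii) of Theorem 4.1 follows by taking $(w,s)$ on a convergent curve in $\operatorname{gph}S_t$ and $k=Lw+e$.

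Let $(z,v')$ be an $\varepsilon$-corrector of $(T_t)$ at $(k-v,v)$. Since

$$\langle v_n-v,k_n-k\rangle\ge\langle v_n-v,(k_n-v_n)-(k-v)\rangle,$$

the pair $(z-v',v')$ is an $\varepsilon$-corrector of $(\widetilde T_t)$ at $(k,v)$. Thus Theorem 4.1 applies with $q=0$ and $d=d'=0$. By (2.5), $\mathcal K$ is the solution set of (4.2). ■

## 5 Concluding remarks

Under the hypotheses of Theorem 3.1, the difference quotients of the solution either converge strongly or tend to infinity in norm, and solvability of the limit inclusion decides between the two. When that inclusion has several solutions, the correctors select the derivative. They play the role that parabolic derivatives play for functions, a direction of study suggested at the end of [2].

Regularity is sufficient but not necessary. For instance, the derivative of $|x|^{3/2}$ is not regular at $0$, although its resolvent is differentiable there. It would be useful to find a larger class, still stable under qualified sums, that admits infinite curvature. We have also not proved that the multipliers converge. Finally, Example 3.1 rules out moduli of order $t^2$ in general, but it relies on an operator with nonclosed range. We leave open which error bounds would permit such faster degeneration.
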